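# On the Depth Required for Nonlinear Attention to Outperform Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention layers are nonlinear, and one expects them to extract more from structured data than a linear model can. Liao et al. (2026) computed the interpolation error of one Attention head on $n$ signal-plus-noise tokens of comparable dimension $p$. With weights aligned to the signal, they found that it can fall below the error of linear regression at the same ridge penalty.

We determine when such an advantage survives a comparison with unpenalized least squares. For Gaussian noise, we prove a Gaussian equivalence theorem for deep, multi-head, residual Attention networks with arbitrary fixed weights. It implies that bounded weights, however well aligned, cannot beat least squares with fewer than $\log_3\log p-O(1)$ layers. A construction shows that this is sharp. For weights of norm at most $B$, with $B$ above a constant, the smallest sufficient depth is $L_*+1$ or $L_*+2$, where $L_*=\lfloor\log_3(1+0.15\log_Bp)\rfloor$. At depth $L_*+3$, the network can approximate the Bayes-optimal denoiser.

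## 1 Introduction

The Transformer (Vaswani et al., 2017) builds its representations by stacking Attention layers. Random matrix theory now describes one such layer precisely when the number of tokens $n$ and their dimension $p$ grow together. In particular, Liao et al. (2026) pass tokens $x_i=y_i\mu+z_i$ through one head with query–key matrix $I+w_Kw_Q^\top$. They compute the training error of a ridge-regularized linear probe, called the *interpolation error*. When $p<n$ and $w_K,w_Q$ are aligned with $\mu$, this error can be smaller than that of ridge regression on the raw tokens.

That comparison uses the same penalty for both sets of features, so rescaling the features is already enough to win it. The scale-free benchmark is ordinary least squares. We ask how far the model must be enlarged before it beats this benchmark. General bounded weights, additional heads, skip connections and any constant number of layers all turn out to be insufficient.

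### 1.1 Our Contribution

1. Theorem 1 shows that the interpolation error of a deep Attention network is asymptotically unchanged when the binary labels generating the tokens are replaced by Gaussian ones. The depth and the weight norms may grow with $n$.
2. Theorem 2 deduces that $L$ layers with weights of norm at most $B$ cannot beat least squares while $(C_0B)^{3^L-1}\le n^{1/6-\varepsilon}$. Theorem 3 matches this to within one layer, using only heads of the form studied by Liao et al.
3. The main tool, Proposition 1, says that the network is nearly affine along any *fixed* direction of its input. The Attention scores need not be small, so the layers need not resemble linear Attention.

### 1.2 Related Work

**Random matrix analyses of Attention.** The closest work is Liao et al. (2026), who list skip connections and multiple heads as open directions. Hayase et al. (2026) prove spectral Gaussian equivalence for one Softmax Attention matrix, and Hayase and Karakida (2026) do so for one multi-head layer. Both use orthogonal inputs and random weights. Letey et al. (2026) show that a reduced *linear* Attention block sees only the linear part of a single-index target. Troiani et al. (2025) treat deep Attention with low-rank weights and a fixed number of tokens. To our knowledge, no earlier equivalence theorem covers even two nonlinear Attention layers with $n\asymp p$.

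**Linear barriers and ways past them.** Linear equivalents are known for shallow and deep random features (Hu and Lu, 2023; Fan and Wang, 2020; Schröder et al., 2023), where samples are processed independently. Large weight spikes break these equivalents by creating polynomial features (Ba et al., 2022; Moniri et al., 2024), an effect our last layer uses. Gabet et al. (2026) realize a Bayes denoiser with two Softmax heads on infinite prompts, and show that stacked linear Attention cannot. Their scores correspond to $B\asymp\sqrt p$ in our scaling. The cubic update behind our amplifying layers is known for linear Attention (von Oswald et al., 2023; Li et al., 2025).

**Techniques.** We use Lindeberg's replacement method (Chatterjee, 2006) and propagate concentration through Lipschitz maps as in Louart et al. (2018). Controlling a first derivative through the second is in the spirit of Chatterjee (2009).

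*Notations.* We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and largest-entry norms, and $\odot$ for the entry-wise product. Lipschitz constants refer to $\|\cdot\|_F$. Scalar functions act entry-wise, and $\xi\sim\mathcal N(0,1)$. Constants $C$ may change between lines and depend only on $c,\rho,f$ below. Throughout, $n$ is sufficiently large.

## 2 Setup and Preliminaries

**Definition 1 (Deep entry-wise Attention).** A network with $L$ layers and $H\le p$ heads maps $X_0=X\in\mathbb R^{p\times n}$ to $X_L$ by
$$X_{\ell+1}=U_\ell X_\ell+\sum_{h=1}^HV_{\ell h}X_\ell K_{\ell h},\qquad K_{\ell h}=\frac{Pf(S_{\ell h})}{\sqrt p},\qquad S_{\ell h}=\frac{X_\ell^\top W_{\ell h}X_\ell}{\sqrt p}.$$
It has *budget* $B\ge1$ if $\|U_\ell\|$, $\sum_h\|V_{\ell h}\|$ and $\|W_{\ell h}\|$ are all at most $B$. The weights are deterministic $p\times p$ matrices and may depend on $n$ and $\mu$.

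The model of Liao et al. is the case $L=H=1$, $U_0=0$, $V_{01}=I$, $P=I$ and $W_{01}=I+w_Kw_Q^\top$.

**Assumption 1 (Nonlinearity and centering).** The function $f$ is $C^4$ and bounded, with four bounded derivatives. Moreover, either

- (a) $f$ is odd and $P=I_n$, or
- (b) $P=I_n-\mathbf 1\mathbf 1^\top/n$.

These two options replace the condition $\mathbb Ef(\xi)=0$ of Liao et al., which is tied to scores of unit variance. Appendix A covers masks, normalization and centered Softmax.

**Definition 2 (Signal-plus-noise model).** Let $X=\mu y^\top+Z$. The labels $y_i$ are i.i.d. uniform on $\{\pm1\}$, and $Z$ is independent of $y$ with i.i.d. $\mathcal N(0,1)$ entries.

**Assumption 2 (High-dimensional asymptotics).** We have $p/n\to c\in(0,\infty)$, and $\rho=\|\mu\|^2>0$ is fixed.

Both assumptions hold throughout. With $u=\mu/\sqrt\rho$, write
$$X=us^\top+G,\qquad s=\sqrt\rho\,y+Z^\top u,\qquad G=(I-uu^\top)Z,\tag{1}$$
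so that $G$ is independent of $(y,s)$.

**Definition 3 (Interpolation error).** For $\gamma>0$, let $\hat w$ minimize $\frac1n\|y-X_L^\top w\|^2+\gamma\|w\|^2$. The interpolation error is
$$E_{\rm A}=\frac1n\|y-X_L^\top\hat w\|^2=\frac1n\Big\|\Big(I_n+\frac{X_L^\top X_L}{n\gamma}\Big)^{-1}y\Big\|^2.\tag{2}$$

Depth raises two difficulties.

1. After one layer the tokens are dependent, and Attention is not globally Lipschitz (cf. Kim et al., 2021).
2. The one-layer linearization of Liao et al. cannot simply be iterated. Its remainder is small in spectral norm, and the next entry-wise nonlinearity need not preserve that smallness.

## 3 Main Technical Results

We first control the size of the layers (Lemma 1), then their derivatives (Proposition 1), and finally the interpolation error (Theorem 1). All proofs are in Appendix B. For a sufficiently large constant $C_0=C_0(c,\rho,f)\ge2$, set
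$$\Gamma_\ell=(C_0B)^{3^\ell-1},\qquad\theta_\ell=B\Gamma_\ell^2,\qquad\eta_\ell=\frac{\Gamma_\ell(\log n)^\ell}{\sqrt n}.$$
In the first two results, $L\le\log n$ and the labels may be i.i.d. from any of the laws
$$\pi_\lambda=(1-\lambda)\,{\rm Unif}\{\pm1\}+\lambda\,\mathcal N(0,1),\qquad\lambda\in[0,1].$$

**Lemma 1 (Stability of deep Attention).** There is a set $\Omega=-\Omega$ with $\mathbb P(X\notin\Omega)\le(1+LH)e^{-n}$ on which, for all $\ell,h$,
$$\|X_\ell\|\le C\Gamma_\ell\sqrt n,\qquad\|K_{\ell h}\|\le C\theta_\ell.$$
As functions of $X\in\Omega$, the matrices $X_\ell$ and $S_{\ell h}$ are Lipschitz with constants $\Gamma_\ell$ and $C\theta_\ell$.

**Proposition 1 (Near-linearity along a fixed direction).** Let $\Delta\in\mathbb R^{p\times n}$ be deterministic with $\|\Delta\|_F=1$, and let $t_0=2\sqrt\rho\log n$. With probability at least $1-n^{-2}$,
$$\Big\|\frac{d^j}{dt^j}X_L(X+t\Delta)\Big\|_F\le\Gamma_L\,\eta_L^{\,j-1}\qquad\text{for all }|t|\le t_0,\ j=1,2,3.$$

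The proof is a bootstrap. If the first $\ell$ layers are nearly affine along $\Delta$, the derivative of each score is nearly constant in $X$. It is also odd in $X$, hence small. Since every score then moves only slightly, the next layer is nearly affine too.

**Theorem 1 (Gaussian equivalence for deep Attention).** Let $E_{\rm A}^{\rm G}$ be the error (2) of the same network when $y\sim\mathcal N(0,I_n)$ in Definition 2. For every $\phi\in C^3(\mathbb R)$ with $\max_{0\le j\le3}\|\phi^{(j)}\|_\infty\le1$,
$$\big|\mathbb E\phi(E_{\rm A})-\mathbb E\phi(E_{\rm A}^{\rm G})\big|\le\frac{C\,\Gamma_L^3(\log n)^{3L}}{\min(\gamma,1)^{3/2}\sqrt n}.$$

## 4 Interpolation Error: Deep Attention versus Linear Regression

In this section $c<1$, since least squares fits the labels exactly when $p\ge n$.

### 4.1 Interpolation Error of Least Squares

Let $\Pi_G$ project onto $\ker G$. This is a uniformly random subspace of dimension $n-p+1$, independent of $(y,s)$. Hence, in probability,
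$$\frac1n\min_w\|y-X^\top w\|^2=\frac1n\min_\alpha\|\Pi_G(y-\alpha s)\|^2\longrightarrow E_{\rm LS}=\frac{1-c}{1+\rho}.$$
Adding the feature $s_i^3$, or the Bayes denoiser $\mathbb E[y_i\mid x_i]=\tanh(\sqrt\rho\,s_i)$, lowers this limit to
$$E_{\rm cub}=\frac{1-c}{1+\rho+\frac{2\rho^3}{3+9\rho}}\qquad\text{or}\qquad E_{\rm Bayes}=(1-c)\,\mathbb E\big(y_1-\tanh(\sqrt\rho\,s_1)\big)^2,$$
respectively (see Appendix B.6). We have $E_{\rm Bayes}\le E_{\rm cub}<E_{\rm LS}$.

### 4.2 A Lower Bound for Deep Attention

**Theorem 2 (Least-squares barrier).** Fix $\varepsilon>0$. Every sequence of networks and penalties with $\Gamma_L\le n^{1/6-\varepsilon}$ and $\gamma\ge n^{-\varepsilon}$ satisfies
$$E_{\rm A}\ge E_{\rm LS}-o_{\mathbb P}(1).$$

**Remark 1 (Effect of alignment).** In this range, aligned weights can at best recover the error lost to the ridge penalty. For example, at $c=1/4$, $\gamma=1$ and $\rho=10$, the curves of Liao et al. give $0.076$ for aligned $\tanh$ Attention and $0.084$ for ridge regression, while $E_{\rm LS}\approx0.068$.

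### 4.3 The Critical Depth

Let $a_1=\mathbb Ef'(\xi)$ and $a_3=\mathbb Ef'''(\xi)$. Both are nonzero for $f=\tanh$, where $a_3={\rm Cov}(\xi^2,{\rm sech}^2\xi)<0$.

**Theorem 3 (Critical depth, up to one layer).** Suppose that $a_1a_3\ne0$, $\gamma\to0$ and $\gamma\ge n^{-0.01}$. There is a constant $B_0$ such that, for every sequence of budgets $B\ge B_0$ and
$$L_*=\big\lfloor\log_3(1+0.15\log_Bp)\big\rfloor,$$
the following hold among networks of budget $B$.

1. Every network of depth at most $L_*$ has $E_{\rm A}\ge E_{\rm LS}-o_{\mathbb P}(1)$.
2. Some network of depth $L_*+2$ with four heads has $E_{\rm A}\le E_{\rm cub}+o_{\mathbb P}(1)$.
3. For each $\varepsilon>0$, some network of depth $L_*+3$ with a number of heads independent of $n$ has $E_{\rm A}\le E_{\rm Bayes}+\varepsilon+o_{\mathbb P}(1)$.

In items 2 and 3, all $U_\ell=I$, and every $W_{\ell h}$ has the form $I+w_Kw_Q^\top$ with $w_K,w_Q$ parallel to $\mu$.

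For fixed $B\ge B_0$, the critical depth is thus $\log_3\log p+O(1)$. For fixed depth $L\ge2$, the critical budget lies between $p^{0.15/(3^L-1)}$ and $p^{0.15/(3^{L-1}-1)}$.

## 5 Conclusion and Perspectives

With bounded weights, Attention alone needs about $\log_3\log p$ layers to improve on least squares. In contrast, the single token-wise neuron $\tanh(\mu^\top x)$ is already the Bayes denoiser, so the lower bound necessarily excludes feed-forward blocks.

We do not decide between $L_*+1$ and $L_*+2$ in general, and the constants are too large to predict the behavior at practical sizes. Our proofs also require smooth $f$ and Gaussian noise, whereas the one-layer formula of Liao et al. is stated for sub-exponential noise. Extending Theorem 2 to such noise remains open.

## Appendix A. Auxiliary Results and Further Discussions

**Remark 2 (Masks, Softmax and normalization).** Theorems 1 and 2 also hold for the following variants.

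1. Under Assumption 1(a), $f(S)$ may be multiplied entry-wise by a fixed mask with entries in $[-1,1]$, such as a causal mask.
2. If $\inf f>0$, then $Pf(S)$ in Assumption 1(b) may be replaced by the result of applying $x\mapsto nx/(\mathbf 1^\top x)-\mathbf 1$ to each column of $f(S)$. For $f=\exp(\tanh)$, this is Softmax with capped logits, centered as in Noci et al. (2023).
3. Tokens may be normalized by $x\mapsto x/\sqrt{1+\|x\|^2/p}$ before entering the heads.

Indeed, each variant preserves the symmetries used in Appendix B.2. The first is a linear contraction for $\|\cdot\|_F$. In the second, entries are bounded and columns sum to zero, so (4) still holds up to a constant. The third does not increase the spectral norm. In the last two, the $j$-th differential has norm at most $Cn^{-(j-1)/2}$, for $j\le3$, on a convex domain. Since $\theta_\ell/\sqrt n\le\eta_{\ell+1}$ and $\Gamma_\ell/\sqrt n\le\eta_\ell$, the chain rule preserves the estimates of Appendix B.3 up to constants.

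**Remark 3 (Some regularization is necessary).** Apply the cubic layer of Appendix B.6 directly to $X$, with $A=1$ and $U_0=I-u'u'^\top$. It outputs $s^{\odot3}$ at amplitude of order $1/p$. For $\gamma=o(p^{-2})$, one bounded layer therefore has error at most $E_{\rm cub}+o_{\mathbb P}(1)$.

## Appendix B. Mathematical Proofs

In B.1–B.3, the constants $C$ do not depend on $C_0$, which is chosen last. We repeatedly use
$$\Gamma_{\ell+1}=C_0^2B\theta_\ell\Gamma_\ell,\qquad\theta_\ell\ge1,\qquad\eta_\ell\ge n^{-1/2},\qquad\eta_{\ell+1}\ge\theta_\ell\eta_\ell\log n.\tag{3}$$

### B.1 Useful Lemmas

We use three standard facts (Vershynin, 2018).

- A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $r$ with probability at most $2e^{-r^2/C}$.
- The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$, and $\|M\|\le2\max|x^\top Mx'|$ over such nets.
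- If $p/n\to c<1$, a $p\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt n/C$ with probability tending to one.

**Lemma 2 (Concentration on a subset).** Let the labels have law $\pi_\lambda$. If $\mathbb P(X\in\Omega)\ge1/2$ and $\varphi:\Omega\to\mathbb R$ is $\Lambda$-Lipschitz, then
$$\mathbb P\big(X\in\Omega,\ |\varphi(X)-\mathbb E[\varphi(X)\mid X\in\Omega]|>\Lambda r\big)\le Ce^{-r^2/C}.$$

*Proof.* The $s_i$ in (1) have an even density $q$, a mixture of $\mathcal N(\pm\sqrt\rho,1)$ and $\mathcal N(0,1+\rho)$. Let $Q(x)=\int_x^\infty q$, and let $q_0,Q_0$ be the standard normal density and tail. For $x\ge0$, Mills' ratio applied to each component gives $(1+x)Q(x)\le Cq(x)$. Also $Q(x)\ge Q_0(x)$, because shifting or dilating $\xi$ makes $|\xi|$ stochastically larger.

The odd map $\chi=Q^{-1}\circ Q_0$ therefore satisfies, for $z\ge0$, both $\chi(z)\ge z$ and
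$$\chi'(z)=\frac{q_0(z)}{q(\chi(z))}\le\frac{C(1+z)\,Q(\chi(z))}{q(\chi(z))}\le C.$$
Since $\chi(\xi)$ has density $q$, the matrix $X$ is a $C$-Lipschitz image of a standard Gaussian vector.

Extend $\varphi$ to the whole space with the same Lipschitz constant and apply Gaussian concentration. The conditional mean differs from $\mathbb E\varphi$ by at most $2\mathbb E|\varphi-\mathbb E\varphi|\le C\Lambda$, which is absorbed in the constants. ∎

**Lemma 3 (Completeness of dilations).** Let $\psi\not\equiv0$ be odd, bounded and Lipschitz, and let $q$ be the density of $s_1$. The functions $\psi(t\,\cdot)$, $t>0$, span a dense subspace of the odd functions in $L^2(q)$.

*Proof.* We use Wiener's classical Fourier argument. Suppose that an odd $h\in L^2(q)$ is orthogonal to all these functions. Put $\psi_1(z)=e^{-z/2}\psi(e^z)$ and $h_1(z)=e^{3z/2}h(e^z)q(e^z)$. Then $|\psi_1(z)|=O(e^{-|z|/2})$, and $h_1\in L^1$ by Cauchy–Schwarz.

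Orthogonality says that $\int h_1(z)\psi_1(z+b)\,dz=0$ for all $b\in\mathbb R$. The Fourier transform of $\psi_1$ is analytic in a strip and not identically zero, so its real zeros are isolated. The transform of $h_1$ must then vanish, and $h=0$. ∎

### B.2 Proof of Lemma 1

Let $\mathcal D$ be the group of diagonal sign matrices under Assumption 1(a), and of permutation matrices and their negatives under 1(b). In both cases $-I\in\mathcal D$. For $D\in\mathcal D$, the substitution $X\mapsto XD$ preserves the law of $X$. By induction on $\ell$, it sends
$$X_\ell\mapsto X_\ell D,\qquad S_{\ell h}\mapsto D^\top S_{\ell h}D,\qquad K_{\ell h}\mapsto D^\top K_{\ell h}D.$$

We construct $\mathcal D$-invariant sets $\Omega_0\supset\dots\supset\Omega_L=\Omega$ such that, on $\Omega_\ell$, the map $X_\ell$ is $\Gamma_\ell$-Lipschitz and $\|X_\ell\|\le C_1\Gamma_\ell\sqrt n$. Let $\Omega_0=\{\|X\|\le C_1\sqrt n\}$. Lemma 2 and a net give $\mathbb P(X\notin\Omega_0)\le e^{-n}$ for a suitable constant $C_1$.

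Given $\Omega_\ell$, fix a head and drop its indices. For two inputs $X,X'\in\Omega_\ell$,
$$\sqrt p\,(S-S')=(X_\ell-X_\ell')^\top WX_\ell+X_\ell'^\top W(X_\ell-X_\ell').$$
Thus $S$ is $C\theta_\ell$-Lipschitz and $K$ is $C\theta_\ell/\sqrt n$-Lipschitz on $\Omega_\ell$.

The matrix $\mathbb E[f(S)\mid\Omega_\ell]$ is invariant under conjugation by $\mathcal D$. It is therefore diagonal in case (a). In case (b) it has the form $\alpha\mathbf 1\mathbf 1^\top+\beta I$, and $P\mathbf 1=0$. In both cases,
$$\big\|\mathbb E[K\mid\Omega_\ell]\big\|\le2\|f\|_\infty/\sqrt p.\tag{4}$$
Apply Lemma 2 with $r=C\sqrt n$ to $x^\top Kx'$ for all pairs in a $1/4$-net. This gives $\|K\|\le C_2\theta_\ell$ on $\Omega_\ell$, for a constant $C_2$, outside an event of probability $e^{-n}$.

Let $\Omega_{\ell+1}\subset\Omega_\ell$ be the invariant set where this bound holds for all heads. On it, $\|X_{\ell+1}\|\le CB\theta_\ell\|X_\ell\|$ and
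$$\|X_\ell K-X_\ell'K'\|_F\le\|X_\ell-X_\ell'\|_F\|K\|+\|X_\ell'\|\|K-K'\|_F\le C\theta_\ell\Gamma_\ell\|X-X'\|_F.$$
Hence $X_{\ell+1}$ is $CB\theta_\ell\Gamma_\ell$-Lipschitz. By (3), the induction closes once $C_0^2\ge C$. ∎

### B.3 Proof of Proposition 1

Write $\partial$ for the derivative with respect to the input in direction $\Delta$. We construct sets $\Omega=\Sigma_0\supset\dots\supset\Sigma_L$ with $\Sigma_\ell=-\Sigma_\ell$. Writing $\Sigma_\ell^+=\{X+t\Delta:X\in\Sigma_\ell,\ |t|\le t_0\}$, we require:

- **(I$_\ell$)** $\partial X_\ell$ is $\Gamma_\ell\eta_\ell$-Lipschitz on $\Sigma_\ell$.
- **(II$_\ell$)** $\|\partial^jX_\ell\|_F\le\Gamma_\ell\eta_\ell^{j-1}$ on $\Sigma_\ell^+$, for $j=1,2,3$.

Both hold for $\ell=0$, since $\partial X_0=\Delta$. Assume them at level $\ell$. Fix a head, and abbreviate $\Gamma=\Gamma_\ell$, $\theta=\theta_\ell$, $\eta=\eta_\ell$ and $\bar\eta=\eta_{\ell+1}$.

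**Derivatives of the scores.** On $\Sigma_\ell^+$, Lemma 1 and (II$_\ell$) give $\|X_\ell\|\le C\Gamma\sqrt n+t_0\Gamma\le C\Gamma\sqrt n$. Expand $\partial^jS$ by Leibniz's rule. A term with an undifferentiated factor has Frobenius norm at most $C\theta\eta^{j-1}$. Any other term has norm at most $C\theta\eta^{j-2}/\sqrt n$. Therefore
$$\|\partial^jS\|_F\le C\theta\eta^{j-1}\quad\text{on }\Sigma_\ell^+,\qquad j=1,2,3.\tag{5}$$
Next, $\sqrt p\,\partial S=(\partial X_\ell)^\top WX_\ell+X_\ell^\top W\partial X_\ell$. Changing one factor at a time and using (I$_\ell$), the Lipschitz constant of $\partial S$ on $\Sigma_\ell$ is at most
$$\frac{CB}{\sqrt p}\big(\Gamma\eta\cdot\Gamma\sqrt n+\Gamma\cdot\Gamma\big)\le C\theta\eta.\tag{6}$$

**Every score moves slowly.** The matrix $S$ is an even function of $X$, so $\partial S$ is odd and $\mathbb E[\partial S\mid\Sigma_\ell]=0$. Define the symmetric set
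$$\Sigma_{\ell+1}=\{X\in\Sigma_\ell:\ \|\partial S_{\ell h}\|_{\max}\le\bar\eta\text{ for all }h\}.$$
By (3), (6) and Lemma 2 applied to each entry,
$$\mathbb P(X\in\Sigma_\ell\setminus\Sigma_{\ell+1})\le CHn^2e^{-(\log n)^2/C}.\tag{7}$$
Integrating (5) along the segments, we obtain on $\Sigma_{\ell+1}^+$
$$\|\partial S\|_{\max}\le\bar\eta+Ct_0\theta\eta\le C\bar\eta,\qquad\|K\|\le C\theta+Ct_0\theta/\sqrt n\le C\theta.\tag{8}$$

**Derivatives of the kernel.** We have $\partial f(S)=f'(S)\odot\partial S$ and
$$\partial^2f(S)=f''(S)\odot(\partial S)^{\odot2}+f'(S)\odot\partial^2S,$$
$$\partial^3f(S)=f'''(S)\odot(\partial S)^{\odot3}+3f''(S)\odot\partial S\odot\partial^2S+f'(S)\odot\partial^3S.$$
In each product, bound one highest derivative of $S$ in Frobenius norm by (5), and the remaining factors entry-wise by (8) and Assumption 1. This gives
$$\|\partial^jK\|_F\le C\theta\bar\eta^{\,j-1}/\sqrt n\quad\text{on }\Sigma_{\ell+1}^+,\qquad j=1,2,3.\tag{9}$$
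For $X,X'\in\Sigma_{\ell+1}$,
$$\partial f(S)-\partial f(S')=\big(f'(S)-f'(S')\big)\odot\partial S+f'(S')\odot(\partial S-\partial S').$$
Lemma 1, (6) and (8) thus show that $\partial K$ is $C\theta\bar\eta/\sqrt n$-Lipschitz on $\Sigma_{\ell+1}$.

**Derivatives of the output.** Expand $\partial^j(X_\ell K)$. By (II$_\ell$), (8) and (9),
$$\|(\partial^jX_\ell)K\|_F\le C\Gamma\theta\eta^{j-1},\qquad\|X_\ell\,\partial^jK\|_F\le C\Gamma\theta\bar\eta^{\,j-1},$$
and each mixed term has norm at most $C\Gamma\theta\bar\eta^{\,j-2}/\sqrt n$. Summing over heads and adding the skip connection,
$$\|\partial^jX_{\ell+1}\|_F\le CB\theta\Gamma\,\bar\eta^{\,j-1}\quad\text{on }\Sigma_{\ell+1}^+.$$
Similarly, the Lipschitz constant of $(\partial X_\ell)K+X_\ell\,\partial K$ on $\Sigma_{\ell+1}$ is at most
$$C\Big(\Gamma\eta\cdot\theta+2\,\Gamma\cdot\frac\theta{\sqrt n}+\Gamma\sqrt n\cdot\frac{\theta\bar\eta}{\sqrt n}\Big)\le C\theta\Gamma\bar\eta.$$
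So $\partial X_{\ell+1}$ is $CB\theta\Gamma\bar\eta$-Lipschitz. For $C_0^2\ge C$, both (I$_{\ell+1}$) and (II$_{\ell+1}$) follow from (3).

By Lemma 1 and (7), the total probability discarded is at most $n^{-2}$. In particular, Lemma 2 applies at every step. Statement (II$_L$) is the proposition. ∎

### B.4 Proof of Theorem 1

Let $\delta=\eta_L/\sqrt{\min(\gamma,1)}\ge n^{-1/2}$. The claimed bound is $Cn\delta^3$, so we may assume $\delta\le1$, which forces $L\le\log n$.

Let $\mathbb E_\lambda$ denote expectation with labels from $\pi_\lambda$. Let $\Psi_k(t)$ be the value of $\phi(E_{\rm A})$ when $y_k$ is replaced by $t$, both in the target and in $X=\mu y^\top+Z$. Differentiating the product measure gives
$$\frac d{d\lambda}\mathbb E_\lambda\phi(E_{\rm A})=\sum_{k=1}^n\mathbb E_\lambda\int\Psi_k\,d(\pi_1-\pi_0).\tag{10}$$

Fix $k$ and take $\Delta=ue_k^\top$, where $e_k$ is the $k$-th basis vector. The modified input is $X+\sqrt\rho\,(t-y_k)\Delta$. Consider the event that the conclusion of Proposition 1 holds, $|y_k|\le\log n$ and $\|y\|\le2\sqrt n$. It has probability at least $1-2n^{-2}$. On it, the $t$-derivatives of $T=X_L/\sqrt{n\gamma}$ satisfy $\|T^{(j)}\|\le C\delta^j$ for $|t|\le\log n$ and $j=1,2,3$.

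The matrix $R=(I+T^\top T)^{-1}$ is the upper-left block of $M^{-1}$, where
$$M=\begin{pmatrix}I_n&T^\top\\-T&I_p\end{pmatrix}.$$
Since $M-I$ is skew-symmetric, $\|M^{-1}\|\le1$. Repeated use of $(M^{-1})'=-M^{-1}M'M^{-1}$ gives $\|R^{(j)}\|\le C\delta^j$. The vector $y/\sqrt n$ is affine in $t$, has norm at most $3$, and has derivative of norm $n^{-1/2}\le\delta$. By (2) and the chain rule,
$$|\Psi_k^{(j)}(t)|\le C\delta^j,\qquad|t|\le\log n,\quad j=1,2,3.$$

The quadratic Taylor polynomial of $\Psi_k$ at $0$ has the same integral under $\pi_0$ and $\pi_1$. The remainder is at most $C\delta^3|t|^3$ for $|t|\le\log n$, and at most $C(1+t^2)$ elsewhere. The integral in (10) is therefore at most $C\delta^3+Cn^{-2}$ in absolute value on our event, and at most $2$ off it. Summing over $k$ and integrating over $\lambda\in[0,1]$ gives $Cn\delta^3$. ∎

### B.5 Proof of Theorem 2

First take Gaussian labels, and let $\alpha=\sqrt\rho/(1+\rho)$. Then $r=y-\alpha s$ has law $\mathcal N(0,I_n/(1+\rho))$ and is independent of $(s,G)$, hence of $X$. Let $\Pi$ project onto $\ker X_L$. It is a function of $X$ and has rank at least $n-p$. Since $\Pi X_L^\top=0$,
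$$nE_{\rm A}^{\rm G}\ge\|\Pi y\|^2\ge\|\Pi r\|^2+2\alpha\,r^\top\Pi s.$$
Given $X$, the variable $(1+\rho)\|\Pi r\|^2$ is chi-squared with at least $n-p$ degrees of freedom. The last term is centered with conditional variance at most $C\|s\|^2$. Thus $E_{\rm A}^{\rm G}\ge E_{\rm LS}-o_{\mathbb P}(1)$.

The hypotheses give $L=O(\log\log n)$, so the bound in Theorem 1 is at most $n^{-3\varepsilon/2+o(1)}$. For $\varepsilon'>0$, choose a smooth $\phi\ge0$ that is a small positive constant below $E_{\rm LS}-\varepsilon'$ and zero above $E_{\rm LS}-\varepsilon'/2$. Theorem 1 yields $\mathbb P(E_{\rm A}\le E_{\rm LS}-\varepsilon')\to0$. ∎

### B.6 Proof of Theorem 3

Put $\kappa=|a_1|(1+\rho)$ and $B_0=\max(C_0^{30},\kappa^{-15})$. Note that $L_*$ is the largest $L$ with $B^{3^L-1}\le p^{0.15}$. For $L\le L_*$ we get $\Gamma_L\le p^{0.155}\le n^{1/6-0.01}$, so item 1 follows from Theorem 2.

For items 2 and 3, we amplify the signal coordinate and then apply one layer that makes it nonlinear. All $U_\ell$ equal $I$, and unused heads have zero value matrices.

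**A uniform law of large numbers.** Let $\zeta=G^\top G/\sqrt p$, and let $\sigma$ be a copy of $s_1$ independent of $\xi$. Fix finitely many functions $F(x,x',z)$ with $|F|+|\partial_zF|\le C(1+x^4)$. With probability tending to one, $\|s\|_\infty\le\log n$, $|\mathbf 1^\top s|/n\le n^{-1/3}$ and
$$\max_j\Big|\frac1n\sum_iF(s_i,s_j,\zeta_{ij})-\mathbb E_{\sigma,\xi}F(\sigma,s_j,\xi)\Big|\le n^{-1/3}.\tag{11}$$
To see (11), condition on token $j$. The terms with $i\ne j$ are i.i.d., and $\zeta_{ij}$ is a centered Gaussian independent of $s_i$. Its standard deviation is $1+O(n^{-0.4})$ for all $j$ with high probability. An eighth-moment bound gives a deviation probability $O(n^{-4/3})$ for each $j$, and the term $i=j$ contributes $O((\log n)^4/n)$. A union bound proves (11). We work on this event.

**Output of one head.** Suppose that $X_\ell=G+A\,uv^\top$ with $A\ge1$ and $\|v-s\|_\infty\le\epsilon$, where $n^{-1/3}\le\epsilon\le1$. Take
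$$W=I+(\beta-1)uu^\top,\qquad V=\omega\,du^\top,\qquad\|d\|=1.$$
Then $\|W\|=\max(1,|\beta|)$ and $\|V\|=|\omega|$. The head outputs $\omega A(n/\sqrt p)\,d\,m(\tau)^\top$, where
$$\tau=\frac{\beta A^2}{\sqrt p},\qquad m_j(\tau)=\frac1n\sum_i(Pv)_i\,f(\zeta_{ij}+\tau v_iv_j).$$

Let $\tilde O(x)$ denote a vector with sup norm $O(x(\log n)^9)$. We have $\|Pv-s\|_\infty\le3\epsilon$. Apply Taylor's formula at $\zeta_{ij}$, replace $v$ and $Pv$ by $s$, and use (11) with $F=x^2f'(z)$ and $F=x^4f'''(z)$. For $\tau>0$ this gives
$$\frac{m(\tau)-m(-\tau)}{2\tau}=a_1(1+\rho)\,s+\tilde O(\epsilon+\tau),\tag{12}$$
$$\frac{m(2\tau)-2m(\tau)+2m(-\tau)-m(-2\tau)}{2\tau^3}=a_3\,\mathbb E[\sigma^4]\,s^{\odot3}+\tilde O(\epsilon+\tau).\tag{13}$$
For fixed $t>0$, (11) with $F=xf(z+txx')$ gives
$$m(t)=\psi(ts)+\tilde O(\epsilon),\qquad\psi(x)=\mathbb E[\sigma f(\xi+x\sigma)].\tag{14}$$

**Amplifying layers.** Let $b=\sqrt\kappa B\ge B^{29/30}$. Take
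$$(J,A_*)=(L_*+1,\ p^{0.145})\ \text{ for item 2},\qquad(J,A_*)=(L_*+2,\ p^{0.3})\ \text{ for item 3}.$$
The maximality of $L_*$ gives $b^{3^J-1}\ge A_*$ in both cases. The sequence $A_\ell=\min(b^{3^\ell-1},A_*)$ therefore satisfies $A_0=1$, $A_J=A_*$ and $0\le A_{\ell+1}-A_\ell\le\kappa B^2A_\ell^3$.

In layer $\ell<J$, use two heads with $d=u$ and parameters $(\beta,\omega)$ and $(-\beta,-\omega)$, where
$$\omega=\frac{{\rm sign}(a_1)B}2,\qquad\beta=\frac pn\cdot\frac{A_{\ell+1}-A_\ell}{\kappa BA_\ell^3}\in[0,B].$$
The layer has budget $B$, and $\tau\le A_*/(\kappa\sqrt p)\le Cn^{-1/5}$. By (12), it maps $G+A_\ell uv^\top$ to $G+A_{\ell+1}uv'^\top$, with
$$A_{\ell+1}v'=A_\ell v+(A_{\ell+1}-A_\ell)\big(s+\tilde O(\epsilon+n^{-1/5})\big).$$
This also holds when $\beta=0$, because the heads then cancel. Start from $v=s$ and $\epsilon=n^{-1/5}$. Each layer multiplies $\epsilon$ by at most $C(\log n)^9$, and $J=O(\log\log n)$. Hence
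$$X_J=G+A_*uv^\top,\qquad\|v-s\|_\infty\le n^{-1/6}.$$

**The last layer.** Fix a unit vector $u'\perp u$ and take $d=u'$ in all heads.

For item 2, use the four heads
$$\beta=\big(1,\tfrac12,-\tfrac12,-1\big),\qquad\omega=\tfrac16(1,-2,2,-1).$$
Apply (13) with $\tau=A_*^2/(2\sqrt p)=p^{-0.21}/2$. The layer adds $N(g(s)+o(1))$ to the coordinate $u'$, uniformly over tokens. Here $g(x)=x^3$, and $N$ is deterministic with $|N|\asymp A_*^7/p=p^{0.015}\to\infty$.

For item 3, the function $\psi$ is odd, bounded and Lipschitz, with $\psi'(0)=a_1(1+\rho)\ne0$. By Lemma 3, there is a nonzero finite sum $g=\sum_hc_h\psi(t_h\,\cdot)$ with $\mathbb E(g(\sigma)-\tanh(\sqrt\rho\,\sigma))^2\le\varepsilon$. Use the heads
$$\beta_h=t_h\sqrt p/A_*^2\to0,\qquad\omega_h=c_h\Big/\sum_{h'}|c_{h'}|.$$
By (14), the layer again adds $N(g(s)+o(1))$ to the coordinate $u'$, with $N\to\infty$.

In both cases the layer has budget $1$. Since $\|G^\top u'\|=O_{\mathbb P}(\sqrt n)$,
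$$\|X_L^\top u/A_*-s\|+\|X_L^\top u'/N-g(s)\|=o_{\mathbb P}(\sqrt n).\tag{15}$$

**The probe.** Fix $\alpha,\alpha'\in\mathbb R$ and set $r=y-\alpha s-\alpha'g(s)$. The $p-2$ coordinates orthogonal to $u,u'$ are untouched by the network. They form a standard Gaussian matrix independent of $r$. Regressing $r$ on them gives a coefficient vector $w_1$ of norm $O_{\mathbb P}(1)$. By rotation invariance, the squared residual is $(1-c+o_{\mathbb P}(1))\|r\|^2$.

Let $w=w_1+\alpha u/A_*+\alpha'u'/N$. The optimality of $\hat w$, (15) and $\gamma\to0$ give
$$E_{\rm A}\le\frac1n\|y-X_L^\top w\|^2+\gamma\|w\|^2=(1-c)\,\mathbb E\big(y_1-\alpha s_1-\alpha'g(s_1)\big)^2+o_{\mathbb P}(1).$$
Item 3 follows by taking $(\alpha,\alpha')=(0,1)$, since $\tanh(\sqrt\rho\,s_1)=\mathbb E[y_1\mid s_1]$.

For item 2, the relevant moments are
$$\mathbb Ey_1s_1=\sqrt\rho,\qquad\mathbb Ey_1s_1^3=\sqrt\rho\,(\rho+3),\qquad\mathbb Es_1^2=1+\rho,$$
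$$\mathbb Es_1^4=\rho^2+6\rho+3,\qquad\mathbb Es_1^6=\rho^3+15\rho^2+45\rho+15.$$
The component of $s_1^3$ orthogonal to $s_1$ has variance $(4\rho^3+18\rho^2+24\rho+6)/(1+\rho)$, and its covariance with $y_1$ is $-2\rho^{3/2}/(1+\rho)$. The minimum of the expectation over $\alpha,\alpha'$ is therefore
$$\frac1{1+\rho}\Big(1-\frac{4\rho^3}{4\rho^3+18\rho^2+24\rho+6}\Big)=\Big(1+\rho+\frac{2\rho^3}{3+9\rho}\Big)^{-1}.$$
Multiplying by $1-c$ gives $E_{\rm cub}$. ∎
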